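# Hazard rate estimation for left truncated data with short follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract** For left truncated and right censored data with fixed underlying distributions, knowing the truncation law does not improve the sharp minimax MISE of a hazard estimator. We study short follow-up, where $n$ entrants produce on the order of $m$ events, $n^\delta\le m\le n$. The hazard and the logarithmic derivative of the truncation density belong to local Sobolev classes of integer orders $\alpha$ and $\beta$. The minimax MISE is found, with its constant, on a fixed interval where the risk set is of order $m$. If $\beta>\alpha$, it is the risk for a known truncation law plus a Pinsker term of order $m^{-2\beta/(2\beta+1)}$, and it can be polynomially smaller than the classical $m^{-2\alpha/(2\alpha+1)}$. Between two explicit thresholds it does not depend, to first order, on the amount of follow-up. One data-driven estimator attains the bound for all orders and positive radii. We also find the best use of $m=o(n)$ units of person-time among all sequential follow-up schemes. For $\beta>\alpha$ and a budget of critical order, it is given by a threshold rule.

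**Keywords** Adaptation · Current duration · MISE · Optimal design · Prevalent cohort · Sharp minimax

## 1 Introduction

Let $X^*$ be a continuous lifetime with survival function $G$ and hazard rate $h=-G'/G$. In a prevalent cohort a subject is enrolled at age $T^*$, if still alive, and is then followed for a time $R^*$. The data are left truncated and right censored (LTRC). Our aim is to estimate $h$ under the mean integrated squared error (MISE).

Efromovich and Chu (2018) found the sharp constant for this problem. Their lower bound holds for a *dealer* who is told the truncation and censoring laws. Their estimator attains it, although it uses the entry ages only to count risk sets. The dealer's knowledge is therefore worth nothing.

That conclusion concerns fixed distributions, under which the number of events is proportional to $n$. A registry or a mortality study may instead enroll many people and see few deaths. What is the truncation law worth then, and how much of its value can be recovered without knowing it?

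If $f$ is the density of $T^*$ and $s:=f'/f$, then the density $q$ of an observed entry age satisfies

$$-q'/q=h-s. \tag{1}$$

The entry ages alone thus do not identify $h$. However, if $s$ is smoother than $h$, a few events may suffice to separate the two terms.

Let us review the closest results. Known and parametric truncation laws have long been used to gain efficiency, see Vardi (1989), Wang (1989) and Sun et al. (2018). For constant $f$, identity (1) underlies the current duration method of Keiding et al. (2002). Sharp theory under censoring has been extended to covariates by Efromovich (2024). In regression, the use of a large sample with a smooth bias is due to Wang et al. (2016), and Cai and Pu (2024) obtained minimax rates up to logarithms for a related model. Shirota (2026) found three rate regimes for a linear functional in a two-sample model. In our problem both sources come from the same subjects, the abundant one is ill-posed, and the precision of the scarce one can be allocated by design. We know of no earlier minimax theory for hazard estimation with vanishing follow-up.

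Suppose that $h$ and $s$ have Sobolev smoothness $\alpha<\beta$, and that the risk set is of order $m\ge n^\delta$ on the interval of estimation. Set

$$m_1:=n^{(2\alpha+\alpha/\beta)/(2\alpha+3)},\qquad m_2:=n^{(2\alpha+1)/(2\alpha+3)}. \tag{2}$$

Then there are three regimes.

| Events | Order of the minimax MISE | Is the dealer matched? |
|---|---|---|
| $m\ll m_1$ | $m^{-2\beta/(2\beta+1)}$ | no |
| $m_1\ll m\ll m_2$ | $n^{-2\alpha/(2\alpha+3)}$ | yes |
| $m\gg m_2$ | $m^{-2\alpha/(2\alpha+1)}$ | yes |

Only the last regime is classical. For instance, if $\alpha=1$, $\beta=3$ and $m=n^{1/2}$, the classical formula gives $n^{-1/3}$, while the minimax MISE is of order $n^{-2/5}$. In the middle regime follow-up is needed for identification, yet its amount does not affect even the constant.

Section 2 describes the model. Section 3 presents the sharp bound, the estimator and the explicit constants. Section 4 treats the allocation of follow-up, and Section 5 contains the proofs. All results are asymptotic.

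## 2 The LTRC model

The lifetime $X^*$ is independent of $(T^*,R^*)$, and the censoring age is $Z^*:=T^*+R^*$ with $R^*\ge0$. The conditional law of $R^*$ given $T^*$ may depend on $n$ and may have atoms. A subject is seen only if $T^*\le X^*$, an event of probability $p$. We observe $n$ independent copies $(T_l,Y_l,\Delta_l)$ of $(T^*,\min(X^*,Z^*),\mathbb 1\{X^*\le Z^*\})$, conditioned on this event. Thus $q=fG/p$, and the probability of being at risk at age $x$ is

$$g_n(x):=\mathbb P(T<x\le Y)=p^{-1}G(x)\int_0^x f(t)\,\mathbb P(R^*\ge x-t\mid T^*=t)\,dt .$$

The size of the risk set is $\eta(x):=\sum_l\mathbb 1\{T_l<x\le Y_l\}$.

The interval of estimation $I$ is compact and lies in the interior of a compact interval $J\subset(0,\infty)$. Let $\alpha,\beta$ be positive integers, and let $W^\alpha$ denote the $L_2$-Sobolev space. Fix an anchor $(h_0,f_0)$, whose characteristics carry the subscript 0.

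**Assumption A.** On $J$ the functions $h_0,f_0,G_0$ are positive, $h_0\in W^\alpha(J)$ and $\ln f_0\in W^{\beta+1}(J)$.

**Assumption B.** There are $\delta>0$, a sequence $m=m_n\in[n^\delta,n]$ and a continuous positive function $\gamma$ on $J$ such that $ng_{0n}/m\to\gamma$ locally uniformly in the interior of $J$.

If everyone is followed for a time $r_n\to0$, then $m=nr_n$ and $\gamma=q_0$. Another example is a long follow-up of a random fraction $m/n$ of the cohort. A fixed follow-up law corresponds to $m=n$.

For $Q>0$ and $S\ge0$, the class $\mathcal S$ consists of the pairs

$$h=h_0+\theta,\qquad f(x)\propto f_0(x)\exp\Big(\int_0^x u(t)\,dt\Big),$$

where $\theta$ and $u$ vanish outside $J$, $\theta\in W^\alpha(J)$, $u\in W^\beta(J)$, and

$$\int_J[\theta^{(\alpha)}]^2\le Q,\qquad \int_J[u^{(\beta)}]^2\le S,\qquad \sup_J(|\theta|\vee|u|)\le1/\ln n .$$

By convention, $S=0$ means $u\equiv0$. This is the case of a dealer who knows the truncation law. The minimax risk is

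$$\mathcal R_n(Q,S):=\inf_{\check h}\sup_{\mathcal S}\mathbb E\int_I(\check h-h)^2,$$

where $\check h$ may depend on the anchor, on $(\alpha,Q,\beta,S)$ and on the law of the follow-up.

## 3 Asymptotic theory

### 3.1 Sharp lower bound

For an age $x\in I$ and a frequency $\omega>0$, set

$$\sigma^2:=\frac{h_0(x)}{m\gamma(x)},\qquad \rho^2:=\frac{\omega^2}{nq_0(x)},\qquad v:=\frac1{\sigma^{-2}+\rho^{-2}},\qquad \mathcal I\{\phi\}:=\frac1\pi\int_I\int_0^\infty\phi\,d\omega\,dx .$$

Here $\sigma^2$ is the variance with which the events measure a local Fourier coefficient of $h$. Similarly, $\rho^2$ is the variance with which the entry ages measure that of $h-s$. With $\mathcal T:=\{(a,b):a,b\ge0,\ a+b\le1\}$, define

$$F(A_1,A_2):=\min_{(a,b)\in\mathcal T}\Big\{\big[(1-a-b)\sqrt{A_1}+b\sqrt{A_2}\big]^2+a^2\sigma^2+b^2\rho^2\Big\}.$$

Call a pair of nonnegative functions $A_1(x,\omega)$, $A_2(x,\omega)$ *admissible* if $\mathcal I\{\omega^{2\alpha}A_1\}\le Q$ and $\mathcal I\{\omega^{2\beta}A_2\}\le S$. Set

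$$\Phi_n(Q,S):=\sup_{\text{admissible}}\mathcal I\{F(A_1,A_2)\}.$$

**Theorem 1** *Under Assumptions A and B, for every $Q>0$ and $S\ge0$,*

$$\mathcal R_n(Q,S)=\Phi_n(Q,S)(1+o(1)).$$

Let us comment on the result. (i) The entry ages are more precise than the events at frequencies with $\omega^2<nq_0h_0/(m\gamma)$. For $m=n$ this band is bounded, which explains why the truncation law plays no role in the classical constant. (ii) The least favorable perturbations move $h$ and $f$ together, so that part of each change in the hazard is hidden from (1). (iii) The quantity $\Phi_n$ is evaluated in Sect. 3.3.

### 3.2 Sharp minimax data-driven estimation

Fix a smooth function $\chi\ge0$, supported on $[-1,1]$, with $\sum_k\chi^2(x-k)=1$. Put $\ell:=1/\ln n$, $x_k:=k\ell$, $\chi_k(x):=\chi(x/\ell-k)$ and $I_k:=[x_k-\ell,x_k+\ell]$. Keep those $k$ for which $I_k$ meets $I$.

On $I_k$ use the orthonormal trigonometric basis with frequencies $\pi j/\ell$, $j\ge0$. Let $j_0:=0$ and $j_{i+1}:=j_i+1+\lfloor j_i/\ln n\rfloor$. For each $k$ and each $j_i\le n$, a *block* $B$ consists of all basis functions on $I_k$ with $j_i\le j<j_{i+1}$. Denote its size by $|B|$ and its lowest frequency by $\omega_B$. Let $\psi_B$ be the vector of its functions multiplied by $\chi_k$, and write $\phi_B:=\int\phi\,\psi_B$ for any function $\phi$.

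The events give the statistics

$$y_B:=\sum_l\frac{\Delta_l\psi_B(Y_l)}{\eta(Y_l)},\qquad \hat V_B:=\sum_l\frac{\Delta_l|\psi_B(Y_l)|^2}{\eta^2(Y_l)} .$$

The entry ages give

$$z_B:=\int\psi_B'\,\ln(\hat q\vee n^{-1}),\qquad \hat q(x):=\frac{\#\{l:|T_l-x|\le n^{-1/3}\}}{2n^{2/3}} .$$

In each block let $(\hat a_B,\hat b_B)$ minimize over $\mathcal T$ the criterion

$$|(a-1)y_B+bz_B|^2+2a\hat V_B. \tag{3}$$

The estimator is

$$\hat h(x):=\sum_B(\hat a_By_B+\hat b_Bz_B)\cdot\psi_B(x),\qquad x\in I. \tag{4}$$

It depends only on the data and $I$.

**Theorem 2** *Under Assumptions A and B, for all $\alpha,\beta\ge1$ and $Q,S>0$,*

$$\sup_{\mathcal S}\mathbb E\int_I(\hat h-h)^2\le\Phi_n(Q,S)(1+o(1)).$$

*Suppose instead that the conditions on $f_0$ in Assumption A are replaced by boundedness on $J$, and that $u\equiv0$. Then the maximal MISE is at most $P_n(\alpha,Q)(1+o(1))$, with $P_n$ defined in (5).*

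The second assertion shows that nothing is lost against the classical bound when the truncation density is rough. With $b=0$, criterion (3) gives the weight $(1-\hat V_B/|y_B|^2)_+$, familiar from the blockwise method of Efromovich and Pinsker. The criterion is an unbiased risk estimate in the sense of Stein (1981). Shrinking an unbiased estimate toward a possibly biased one goes back to Green and Strawderman (1991).

### 3.3 The value of the truncation law

For a positive function $V(x,\omega)$ define the Pinsker functional

$$L(\alpha,Q;V):=\min_{w>0}\Big[Qw^{2\alpha}+\mathcal I\{(1-(w\omega)^\alpha)_+^2V\}\Big].$$

Put $D_n:=L(\alpha,Q;v)$, $P_n(\alpha,Q):=L(\alpha,Q;\sigma^2)$ and $E_n:=L(\alpha,Q;\rho^2)$. Direct minimization gives

$$P_n(\alpha,Q)=[(2\alpha+1)Q]^{\frac1{2\alpha+1}}\Big[\frac{\alpha}{\pi(\alpha+1)m}\int_I\frac{h_0}{\gamma}\Big]^{\frac{2\alpha}{2\alpha+1}}, \tag{5}$$

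$$E_n=\frac13[(2\alpha+3)Q]^{\frac3{2\alpha+3}}\Big[\frac{\alpha}{\pi(\alpha+3)n}\int_I\frac1{q_0}\Big]^{\frac{2\alpha}{2\alpha+3}}.$$

Formula (5) is the bound of Efromovich and Chu (2018), with the radius normalized differently and with $m\gamma$ as the expected risk set. Below, $\sim$ means that the ratio tends to one.

**Theorem 3** *Let Assumptions A and B hold, and let $Q,S>0$.*

*(a) $\Phi_n(Q,0)=D_n\asymp\min(m^{-2\alpha/(2\alpha+1)},n^{-2\alpha/(2\alpha+3)})$. Moreover, $D_n\sim P_n(\alpha,Q)$ if $m/m_2\to\infty$, and $D_n\sim E_n$ if $m/m_2\to0$.*

*(b) If $\beta>\alpha$, then*

$$\Phi_n(Q,S)\sim D_n+P_n(\beta,S). \tag{6}$$

*(c) If $\beta<\alpha$, then $\Phi_n(Q,S)\sim P_n(\alpha,Q)$.*

*(d) If $\beta=\alpha$, then $P_n(\alpha,Q\wedge S)\le\Phi_n(Q,S)\le P_n(\alpha,Q)$. The left bound is asymptotically exact if $m/m_2\to0$, and the right one if $m/m_2\to\infty$.*

By (6), the price of not knowing a smooth truncation law is exactly the Pinsker bound for estimating $s$ from the events. This price is $o(D_n)$ if and only if $m/m_1\to\infty$. Hence, for $\beta>\alpha$, estimator (4) matches the dealer whenever any estimator can. By (c), the entry ages give no first-order gain if $s$ may be rougher than $h$.

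## 4 Allocation of follow-up

Now suppose that follow-up can be planned. All subjects enter at study time zero. A *scheme* stops following each subject at a stopping time of the study history. This history contains the entry ages, independent randomization and the events seen so far. The scheme has *budget* $m$ if $\mathbb E\sum_l(Y_l-T_l)\le m$ throughout $\mathcal S$.

Let $\mathcal R_n^*$ be the minimax MISE over all such schemes and all estimators. Both may depend on the anchor and on $(\alpha,Q,\beta,S)$. Write $\Phi_n[\gamma]$ and $D_n[\gamma]$ to show the dependence on $\gamma$, with $\sigma=\infty$ where $\gamma=0$. Set

$$\Lambda(y):=\int_0^1\frac{t^2(1-t^\alpha)^2}{1+yt^2}\,dt,\qquad y\ge0 .$$

**Theorem 4** *Let Assumption A hold, $Q,S>0$ and $n^\delta\le m=o(n)$. Then*

$$\mathcal R^*_n\sim\inf_\gamma\Phi_n[\gamma],$$

*where $\gamma$ ranges over probability densities on $I$. The bound is approached by estimator (4) with follow-up durations that depend only on the subject's own entry age. Further, let $\beta>\alpha$.*

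*(a) If $m/m_2\to0$ or $m/m_2\to\infty$, then $\gamma\propto h_0^{1/2}$ is asymptotically optimal.*

*(b) If $m/m_2\to t_0\in(0,\infty)$, then $\mathcal R_n^*\sim\min_\gamma D_n[\gamma]$. The minimum is attained at $\gamma=nq_0r/m$, where $r=w^2h_0y$ and, for some $w,\nu>0$,*

$$y(x)=0\ \text{ if }\ \nu q_0^2(x)h_0(x)\ge-\Lambda'(0),\qquad -\Lambda'(y(x))=\nu q_0^2(x)h_0(x)\ \text{ otherwise}. \tag{7}$$

*The threshold $-\Lambda'(0)/\nu$ tends to $\min_Iq_0^2h_0$ as $t_0\to0$.*

Here $r(x)$ is the duration of follow-up for an entrant of age $x$. Part (a) is the Neyman allocation, known for sharp regression estimation from Efromovich (2008). It favors ages with a large hazard. Rule (7) can do the opposite: it gives no first-order share of the budget to ages where $q_0^2h_0$ exceeds the threshold. The schemes that approach the bound keep an arbitrarily small share at those ages, in order to identify $s$.

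## 5 Proofs

Constants $C$ are generic, and those multiplying $\varepsilon$ do not depend on $\varepsilon$. All $o(1)$ terms are uniform over the class and over blocks. Set $\kappa:=\delta/(4\max(\alpha,\beta)+2)$. Fix a compact interval $J'$ inside the interior of $J$ that contains $I$ in its interior.

On $J$ the ratios $h/h_0$, $q/q_0$ and $g_n/g_{0n}$ are $1+O(1/\ln n)$. By interpolation, $h$ is bounded in $W^\alpha(J)$ and $s$ is bounded in $W^\beta(J)$. Then (1) shows that $q$ is bounded in $W^2(J)$.

The function $F$ is concave in $(A_1,A_2)$, being a minimum of concave functions. It is nondecreasing and jointly homogeneous of degree one in $(A_1,A_2,\sigma^2,\rho^2)$. Hence, changing these arguments by factors $1+O(\varepsilon)$ changes $F$ by a factor $1+O(\varepsilon)$. The same holds for $\Phi_n$ as a function of $Q,S,\sigma^2,\rho^2$.

**Lemma 1** *There are $\tau\ge0$ and $c\in[0,1]$, depending on $(A_1,A_2,\rho)$ but not on $\sigma$, such that $\tau^2\le A_1$, $c^2\tau^2\le A_2$ and*

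$$F(A_1,A_2)=\{\tau^{-2}+\sigma^{-2}+(1-c)^2\rho^{-2}\}^{-1}. \tag{8}$$

*In particular, $F$ is convex in $\gamma$, $F(A,0)=Av/(A+v)$ and $F(A,A)=A\sigma^2/(A+\sigma^2)$.*

*Proof* The case $A_1=0$ is trivial. Otherwise put

$$e_1:=\sqrt{A_1\wedge A_2},\quad e_2:=\min(\sqrt{A_1}-e_1,\ \rho^2/e_1),\quad \tau:=e_1+e_2,\quad c:=e_1/\tau .$$

On $\mathcal T$ the bracket in the definition of $F$ is at least $\tau[1-a-b(1-c)]$. The Cauchy–Schwarz inequality, applied to $1=[1-a-b(1-c)]+a+b(1-c)$, gives "$\ge$" in (8).

For the reverse inequality, put $H:=1+\tau^2/\sigma^2+e_2^2/\rho^2$, $a:=\tau^2/(\sigma^2H)$ and $b:=\tau e_2/(\rho^2H)$. Then $1-a-b=(1-e_1e_2/\rho^2)/H\ge0$. This number vanishes if $\tau^2<A_1$, and $b=0$ if $e_1^2<A_2$. So the bracket equals $(1-a-b)\tau+be_1=\tau/H$, and the value is $\tau^2/H$. □

*Proof of Theorem 3.* We recall the argument of Pinsker (1980). For $V\in\{\sigma^2,\rho^2,v\}$, choose $w$ so that $A^*:=V((w\omega)^{-\alpha}-1)_+$ satisfies $\mathcal I\{\omega^{2\alpha}A^*\}=Q$. For every $A\ge0$ and $\lambda$,

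$$AV/(A+V)\le(1-\lambda)^2A+\lambda^2V,$$

with equality for $A=A^*$ and $\lambda=(1-(w\omega)^\alpha)_+$. Thus $L=L(\alpha,Q;V)$ is the maximum of $\mathcal I\{AV/(A+V)\}$ subject to $\mathcal I\{\omega^{2\alpha}A\}\le Q$. The maximum is attained at $A^*$, which we call least favorable.

The three choices of $V$ are of order $1/m$, $\omega^2/n$ and $\min(1/m,\omega^2/n)$. Therefore

$$L\asymp w^{2\alpha}\asymp\mathcal I\{V\mathbb 1(\omega\le1/w)\},\qquad \mathcal I\{V\mathbb 1(\omega\le\varepsilon/w)\}\le C\varepsilon L . \tag{9}$$

(a) Lemma 1 gives $\Phi_n(Q,0)=D_n$, and (9) gives its order. Clearly $D_n\le\min(P_n(\alpha,Q),E_n)$. If $m/m_2\to\infty$, then $v/\sigma^2\to1$ uniformly on $\omega\ge\varepsilon/w$, where $w$ is the bandwidth of $P_n(\alpha,Q)$. If $m/m_2\to0$, then $v/\rho^2\to1$ uniformly on $\omega\le1/w$, where $w$ is the bandwidth of $E_n$. Substituting the respective least favorable functions and using (9) proves both limits.

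(b) Let $w$ and $w'$ be the bandwidths of $D_n$ and $P_n(\beta,S)$. Then $w\le Cm^{-1/(2\alpha+1)}=o(w')$. Put $\lambda:=1$ for $\omega\le\varepsilon/w$ and $\lambda:=(1-(w\omega)^\alpha)_+$ otherwise. Put

$$\mu:=(1-(w'\omega)^\beta)_+,\qquad b:=\lambda(1-\mu)v/\rho^2,\qquad a:=\lambda-b .$$

Then

$$a^2\sigma^2+b^2\rho^2=\lambda^2v+\lambda^2\mu^2\sigma^4/(\sigma^2+\rho^2)\le\lambda^2v+\mu^2\sigma^2 .$$

We have $1-\lambda\le(w\omega)^\alpha\mathbb 1(\omega>\varepsilon/w)$ and $b\le\min(1,(w'\omega)^\beta)$. So for an admissible pair,

$$\mathcal I\{[(1-\lambda)\sqrt{A_1}+b\sqrt{A_2}]^2\}\le Qw^{2\alpha}+Sw'^{2\beta}+2\sqrt{QS}\,\varepsilon^{-\beta}w^{\alpha+\beta}.$$

The last term is $o(D_n)$. By (9), $\Phi_n\le(1+C\varepsilon+o(1))D_n+P_n(\beta,S)$.

Conversely, let $A_2$ be least favorable for $P_n(\beta,S)$, set to zero for $\omega<\varepsilon/w'$. Let $A_1=A_2$ for $\omega<1/w'$, and let $A_1$ be least favorable for $D_n$ elsewhere. Then

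$$\mathcal I\{\omega^{2\alpha}A_1\}\le Q+S(w'/\varepsilon)^{2(\beta-\alpha)}=Q+o(1).$$

Lemma 1 and (9) give $\mathcal I\{F\}\ge(1-C\varepsilon)P_n(\beta,S)+(1-Cw/w')D_n$. This proves (6).

(c) Taking $b=0$ gives $\Phi_n\le P_n(\alpha,Q)$ for every $\beta$. For the converse let $A_1=A_2$ be least favorable for $P_n(\alpha,Q)$, set to zero for $\omega<\varepsilon/w$. Then $\mathcal I\{\omega^{2\beta}A_2\}\le Q(w/\varepsilon)^{2(\alpha-\beta)}\to0$, and (9) applies.

(d) Taking $A_1=A_2$ gives the left inequality. The case $m/m_2\to\infty$ follows from $\Phi_n\ge D_n$. If $m/m_2\to0$, take $a=\mu$ and $b=1-\mu$ for $\omega\le1/(\varepsilon w')$, and $a=b=0$ elsewhere. This gives

$$\Phi_n\le P_n(\alpha,S)+Q(\varepsilon w')^{2\alpha}+\frac{C}{n(\varepsilon w')^3}.$$

Since $nw'^{2\alpha+3}\to\infty$, the right side is at most $(1+C\varepsilon+o(1))P_n(\alpha,S)$. □

This proof is uniform over measurable $\gamma$ lying between two positive constants. Together with the choice of $\kappa$, it also shows that

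$$n^{-2\alpha}=o(\Phi_n),\qquad (n^\kappa+\ln^4n)/m=o(\Phi_n)\ \text{ if }S>0,\qquad \min(n^\kappa/m,\,n^{3\kappa-1})=o(D_n). \tag{10}$$

*Proof of the lower bound in Theorem 1.* Fix a small $\varepsilon>0$ and an admissible pair $(A_1,A_2)$.

*Step 1: the prior.* Cut $I$ into finitely many cells of common length $d$, on each of which $h_0,q_0,\gamma$ vary by a factor at most $1+\varepsilon$. On a cell use the orthonormal functions $e=(2/d)^{1/2}\cos(\omega x)$ and $e=(2/d)^{1/2}\sin(\omega x)$, with $\omega=2\pi j/d$.

Divide the indices from $\lceil n^\kappa\rceil$ to just beyond $n$ into consecutive groups whose endpoints have ratio $1+\varepsilon+o(1)$. A cell and a group define a box in the $(x,\omega)$-plane. Its $\mathcal I$-measure equals the number of its basis functions.

On each box, average $A_1,A_2$, freeze $h_0,q_0,\omega$, and take $(\tau,c)$ from Lemma 1. Assign these values to every basis function $e$ of the box. After multiplying all $\tau_e^2$ by $1-C\varepsilon$, we have

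$$\sum_e\omega_e^{2\alpha}\tau_e^2\le(1-\varepsilon)Q,\qquad \sum_e\omega_e^{2\beta}c_e^2\tau_e^2\le(1-\varepsilon)S. \tag{11}$$

Each summand is $O(n^{-\kappa})$, because its box contains at least of order $n^\kappa$ comparable summands.

Let $\xi_e$ be independent copies of a variable with second moment at most 1. Choose its density smooth and compactly supported, with Fisher information at most $1+\varepsilon$. On each cell take a smooth cutoff $0\le\varphi\le1$, supported inside the cell and equal to 1 outside a set of length $\varepsilon d/2$. Set

$$t_e:=\tau_e\xi_e,\qquad\theta:=\sum_et_e\varphi e,\qquad u:=\sum_ec_et_e\varphi e .$$

By (11) and the Cauchy–Schwarz inequality, $|\theta|$ and $|u|$ are $O(n^{-\kappa/2})$ surely. The Leibniz rule gives

$$\int[\theta^{(\alpha)}]^2\le(1+O(n^{-\kappa}))\sum_e\omega_e^{2\alpha}t_e^2,$$

and similarly for $u$. By Hoeffding's inequality, $(h,f)\in\mathcal S$ except with probability $O(e^{-n^\kappa/C})$. We may assume $|\check h-h_0|\le1$. Hence the maximal risk is at least the Bayes risk minus a term of that order.

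*Step 2: the Bayes risk.* Up to terms free of the parameters, the log-likelihood is

$$\sum_l\Big[\ln q(T_l)+\Delta_l\ln h(Y_l)-\int_{T_l}^{Y_l}h\Big].$$

Put $\Psi_e(x):=\int_0^x\varphi e$. The score for $t_e$ has two parts. The first is $(c_e-1)\sum_l[\Psi_e(T_l)-\mathbb E\Psi_e(T)]$. The second is a martingale integral of $\varphi e/h$, which has conditional mean zero given the entry ages. So the Fisher information is

$$n(1-c_e)^2\operatorname{Var}\Psi_e(T)+\int\varphi^2e^2\,\mathbb E\eta/h .$$

Integration by parts gives $\Psi_e=\varphi\tilde e/\omega_e+O(\omega_e^{-2})$ uniformly on $[0,\infty)$, where $\tilde e$ is the conjugate sine or cosine. Thus the first term is at most $(1+C\varepsilon)(1-c_e)^2\rho^{-2}$.

Let $\bar\eta$ be the average of $\mathbb E\eta$ over the prior. Let $\tilde\gamma$ be constant on cells, with $m\tilde\gamma$ at least the cell average of $\bar\eta$. The squares of a sine and a cosine of the same frequency add to $2/d$. So the second term, averaged over the prior and over such a pair, is at most $(1+C\varepsilon)m\tilde\gamma/h_0$.

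We use the van Trees inequality in the form of Gill and Levit (1995). The Bayes squared error for a smooth functional is at least its squared mean derivative in $t_e$, divided by the sum of the mean Fisher information and the prior information for $t_e$. For the functional $\int\theta e$, the derivative is $\int\varphi e^2\ge1-\varepsilon$.

Sum these bounds using Bessel's inequality, and use convexity of $1/x$ on each sine–cosine pair. By (8) and concavity of $F$ on each box, the Bayes risk is at least

$$(1-C\varepsilon)\,\mathcal I\{F(A_1,A_2)\mathbb 1_{\rm boxes}\},\quad\text{with }F\text{ computed for }\tilde\gamma. \tag{12}$$

*Step 3: conclusion.* Under Assumption B we may take $\tilde\gamma\le(1+C\varepsilon)\gamma$. Frequencies above the boxes contribute $O(n^{-2\alpha})$ to $\mathcal I\{F\}$, since $F\le A_1$. Those below contribute $O(n^\kappa/m)$, since $F\le\sigma^2$. If $S=0$ they also contribute $O(n^{3\kappa-1})$, since then $F\le\rho^2$. These terms are negligible by (10). Take a nearly optimal admissible pair for each $n$, and let $\varepsilon\to0$. □

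For the upper bounds we need three lemmas. For a block on $I_k$, note that $|\psi_B|^2=\chi_k^2|B|/(2\ell)$ and $\int\chi_k^2=\ell$. Put

$$V_B:=\tfrac12|B|\sigma^2(x_k),\qquad W_B:=\frac1{nq_0(x_k)}\int|\psi_B'|^2 .$$

Call $B$ *high* if $\omega_B\ge n^\kappa$, and *low* otherwise. The low blocks contain $O(n^\kappa)$ functions in total. Adding the sine and cosine terms shows that $W_B\asymp|B|(\omega_B^2+\ell^{-2})/n$. For high blocks it gives $W_B\sim\frac12|B|\rho^2(x_k,\omega_B)$.

**Lemma 2** *Estimator (4) satisfies*

$$\mathbb E\int_I(\hat h-h)^2\le(1+o(1))\sum_B\min_{\mathcal T}\big\{\mathbb E|(1-a)h_B-bz_B|^2+a^2V_B\big\}+\frac{C\ln^4n}m .$$

*This remains true under the weaker condition on $f_0$ in Theorem 2.*

*Proof* Let $N(x):=\sum_l\Delta_l\mathbb 1\{Y_l\le x\}$. For a sufficiently slow sequence $\varepsilon_n\to0$, let $\mathcal E$ be the event that

$$\sup_{J'}\Big|\frac{\eta}{m\gamma}-1\Big|\le\varepsilon_n,\qquad \max_k\Big|\frac{\int\chi_k^2\,dN}{m\ell\gamma(x_k)h_0(x_k)}-1\Big|\le\varepsilon_n .$$

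Take a grid of mesh $1/n$. Between consecutive grid points $x'<x''$, the value $\eta(x)$ lies between the counts of $\{T<x',Y\ge x''\}$ and $\{T<x'',Y\ge x'\}$. Since $q$ is bounded, both counts have mean $m\gamma(x)(1+o(1))$. Also $\mathbb E\int\chi_k^2dN=n\int\chi_k^2hg_n$. Bernstein's inequality gives $\mathbb P(\mathcal E^c)\le e^{-n^{\delta/2}}$ for large $n$. The estimator is bounded by a power of $n$, so $\mathcal E^c$ is negligible. On $\mathcal E$ we have $\hat V_B\sim V_B$.

Include all entry ages in the initial $\sigma$-field. Then $M(x):=N(x)-\int_0^xh\eta$ is a martingale with predictable variation $\int_0^xh\eta$ (Andersen et al. 1993). Fix $B$, and put

$$\xi(x):=\int_0^x\psi_B\,\eta^{-1}\mathbb 1\{\eta\ge(1-\varepsilon_n)m\gamma\}\,dM,\qquad \xi:=\xi(\infty).$$

Let $U$ be $|\xi|^2$ minus the optional variation of $\xi$. On $\mathcal E$ we have $y_B=h_B+\xi$ and $U=|\xi|^2-\hat V_B$. The martingale isometry gives $\mathbb E|\xi|^2\le(1+o(1))V_B$. Since $U=2\int\xi(x-)\cdot d\xi(x)$, two applications of the isometry give

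$$\mathbb EU^2\le Cm^{-2}\iint[\psi_B(x)\cdot\psi_B(t)]^2\,dx\,dt\le C|B|/m^2 .$$

Let $\Pi$ project onto the span of $h_B$ and $z_B$. It has rank at most two and depends only on the entry ages. Hence $\mathbb E|\Pi\xi|^2\le C/m$. It follows that $\Omega:=|\Pi\xi|^2+U^2/\hat V_B$ satisfies $\mathbb E\,\Omega\mathbb 1_{\mathcal E}\le C/m$.

Put $t:=(a-1)h_B+bz_B$ and $K(a,b):=|t|^2+a^2\hat V_B$. On $\mathcal E$,

$$|ay_B+bz_B-h_B|^2=K+2a\,t\cdot\xi+a^2U,$$

$$\text{criterion (3)}=K+|\xi|^2+2(a-1)\,t\cdot\xi+(a^2-2a)U .$$

In each line the last two terms are together at most

$$2|t||\Pi\xi|+2a|U|\le\varepsilon K+\Omega/\varepsilon$$

in absolute value. Therefore the loss at $(\hat a_B,\hat b_B)$ is at most $(1+C\varepsilon)K(a,b)+C\Omega/\varepsilon$, for every $(a,b)\in\mathcal T$. Take $\varepsilon=1/\ln n$.

Finally, $\sum_k\chi_k^2=1$ on $I$. The Cauchy–Schwarz inequality and Parseval's identity on each $I_k$ give

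$$\int_I(\hat h-h)^2\le\sum_B|\hat a_By_B+\hat b_Bz_B-h_B|^2+Cn^{-2}. \tag{13}$$

The last term bounds the omitted frequencies, because $\sum_k\|(\chi_kh)'\|^2\le C\ell^{-2}$. There are $O(\ln^3n)$ blocks, and the lemma follows. □

**Lemma 3** *For every block, every nonrandom vector $t$ and every $b\in[0,1]$,*

$$\mathbb E|t+b(z_B-h_B+s_B)|^2\le(1+o(1))(|t|^2+b^2W_B).$$

*Proof* Let $\bar q:=\mathbb E\hat q$ and

$$\Xi:=\ln(\hat q\vee n^{-1})-\ln q-(\hat q-\bar q)/q .$$

Considering $\hat q\ge q/2$ and $\hat q<q/2$ separately, we get on $J'$

$$|\Xi|\le C|\bar q-q|+C\ln n\,(\hat q-q)^2 .$$

The $W^2$ bound on $q$ gives $\|\bar q-q\|_{L_2(J')}^2\le Cn^{-4/3}$ and $\sup_{J'}|\bar q-q|\le Cn^{-1/3}$. The binomial fourth moment gives $\mathbb E(\hat q-\bar q)^4\le Cn^{-4/3}$. Hence $\mathbb E\|\Xi\|^2_{L_2(J')}\le Cn^{-4/3}\ln^2n$.

By (1) and integration by parts,

$$z_B-h_B+s_B=\int\psi_B'(\hat q-\bar q)/q+\int\psi_B'\,\Xi .$$

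The first term is a centered sample mean of local averages of $\psi_B'/q$. Averaging contracts the $L_2$ norm, so its second moment is at most $(1+o(1))W_B$. By Bessel's inequality, the second moment of the last term is at most

$$C(\omega_B^2+\ell^{-2})\,\mathbb E\|\Xi\|^2_{L_2(J')}=o(W_B).$$

Minkowski's inequality completes the proof. □

**Lemma 4** *We have $\sum_{\rm high}\omega_B^{2\alpha}|h_B|^2\le Q+o(1)$ and $\sum_{\rm high}\omega_B^{2\beta}|s_B|^2\le S+o(1)$. The first bound also holds for $\theta$ in place of $h$.*

*Proof* Choose a smooth $\phi$ with $\|h_0^{(\alpha)}-\phi\|_{L_2(J)}\le\varepsilon$. By the Leibniz rule,

$$(\chi_kh)^{(\alpha)}=\chi_k(h^{(\alpha)}-\phi)+\varrho_k,$$

where $\varrho_k$ vanishes at the ends of $I_k$ and $\|\varrho_k'\|\le C_\varepsilon\ell^{-\alpha-1}$. The squared norms of the first terms add to at most $(\sqrt Q+\varepsilon)^2$. The components of all the $\varrho_k$ at frequencies at least $n^\kappa$ have total squared norm at most $C_\varepsilon\ell^{-2\alpha-3}n^{-2\kappa}\to0$. Apply Parseval's identity and let $\varepsilon\to0$. The other two cases are identical. □

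*Proof of Theorem 2.* In Lemma 2 take $(a,b)=(1,0)$ on the low blocks. Their contribution and the remainder are $o(\Phi_n)$ by (10). For a high block, write

$$bz_B-(1-a)h_B=-[(1-a-b)h_B+bs_B]+b(z_B-h_B+s_B).$$

By Lemma 3 and the triangle inequality, the minimum in Lemma 2 is at most

$$(1+o(1))\,\tfrac12|B|\,F\big(2|h_B|^2/|B|,\ 2|s_B|^2/|B|\big), \tag{14}$$

with $F$ computed at $(x_k,\omega_B)$.

Cut $I$ into as many equal parts as there are windows, and match the parts to the windows in order. Each part has length $\ell(1+o(1))$ and lies within $O(\ell)$ of its $x_k$. A high block then corresponds to a box of $\mathcal I$-measure $\frac12|B|(1+o(1))$.

Define $A_1,A_2$ on that box by the two arguments in (14), and set them to zero outside the boxes. By Lemma 4, this pair is admissible for the radii $Q+o(1)$ and $S+o(1)$. So the sum of (14) is at most $\Phi_n(Q,S)(1+o(1))$.

For the second assertion take $b=0$ and define $\kappa$ with $\beta=\alpha$. Lemma 3 is then not needed, and $F$ is replaced by $A_1\sigma^2/(A_1+\sigma^2)$. The maximal integral of this function is $P_n(\alpha,Q)$. □

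*Proof of the upper bound in Theorem 1.* For $S>0$ it follows from Theorem 2. For $S=0$ the dealer knows $s=s_0$ and estimates $\theta_B$ by

$$a(y_B-h_{0,B})+b(z_B+s_{0,B}-h_{0,B}).$$

On high blocks take $a=\lambda v/\sigma^2$ and $b=\lambda v/\rho^2$, evaluated at $(x_k,\omega_B)$. Here $\lambda=(1-(w\omega_B)^\alpha)_+$, and $w$ is the bandwidth of $D_n$. On low blocks take $(a,b)=(1,0)$ if $m>m_2$, and $(0,1)$ otherwise. The low blocks contribute $o(D_n)$ by (10).

The martingale noise is uncorrelated with every function of the entry ages. Lemmas 3 and 4 and the analogue of (13) therefore bound the MISE by

$$(1+o(1))\Big[Qw^{2\alpha}+\sum_{\rm high}\tfrac12|B|\lambda^2v\Big]+o(D_n).$$

The sum is a Riemann sum for $\mathcal I\{\lambda^2v\}$, with error $o(D_n)$ by (9). So the bound is $D_n(1+o(1))$. □

*Proof of Theorem 4.* Take cells on which $h_0$ and $q_0$ vary by a factor at most $1+\varepsilon$. Let $\Gamma$ be the compact convex set of step functions on these cells with $\gamma\ge\varepsilon$ and $\int_I\gamma\le1+(1+|I|)\varepsilon$. We first show that

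$$\min_\Gamma\Phi_n[\gamma]=(1+O(\varepsilon))\inf_{\text{densities}}\Phi_n[\gamma]. \tag{15}$$

One inequality follows by normalizing. For the other, let $\bar\gamma$ be the cell average of a density $\gamma$. By concavity, $\Phi_n[\bar\gamma]$ is approached, up to a factor $1+C\varepsilon$, by pairs $(A_1,A_2)$ that are constant in $x$ on cells. For such pairs, convexity of $F$ in $\gamma$ gives $\Phi_n[\bar\gamma]\le(1+C\varepsilon)\Phi_n[\gamma]$. Since $\bar\gamma+\varepsilon\in\Gamma$, this proves (15). The same argument applies to $D_n[\gamma]$.

*Lower bound.* The prior in Step 1 of the lower bound in Theorem 1 does not involve $\gamma$, because $(\tau,c)$ does not depend on $\sigma$. Under a sequential scheme the likelihood has the same form, since the scheme's decisions contribute factors free of $(h,f)$. The second part of the score is now a martingale in study time, with the same variance formula (Andersen et al. 1993, Chap. III). So Step 2 remains valid.

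The budget gives $\int_I\bar\eta\le m(1+o(1))$, since the prior leaves $\mathcal S$ with exponentially small probability. Thus the cell average of $\bar\eta/m$, increased by $\varepsilon$, may serve as $\tilde\gamma\in\Gamma$. By (12) and (10),

$$\mathcal R_n^*\ge(1-C\varepsilon)\sup_{\text{admissible}}\ \min_{\gamma\in\Gamma}\mathcal I\{F\}-o\big(\min_\Gamma\Phi_n\big).$$

The integral is concave in $(A_1,A_2)$. It is convex and lower semicontinuous in $\gamma$ on the compact convex set $\Gamma$. Under these conditions the minimax theorem of Fan (1953) allows us to exchange the supremum and the minimum. With (15), this gives the lower bound.

*Upper bound.* Passing to subsequences, assume that the minimizers in $\Gamma$ converge. There is then a continuous positive $\gamma$ on $J$ with $\int_J\gamma<1$ such that $(1+C\varepsilon)\gamma$ eventually dominates them on $I$.

Follow an entrant of age $x\in J$ for the time $m\gamma(x)/(nq_0(x))$, and follow nobody else. These durations tend to zero uniformly, so Assumption B holds by continuity. The expected person-time is at most $m\int_J\gamma q/q_0\le m$ for large $n$. Theorem 2 gives an MISE of at most $(1+C\varepsilon)\min_\Gamma\Phi_n$. Let $\varepsilon\to0$.

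*The optimal allocation.* Let $\beta>\alpha$. Theorem 3 holds uniformly on $\Gamma$, so (15) reduces the problem to its formulas. If $m/m_2\to0$ or $m/m_2\to\infty$, they depend on $\gamma$ only through $\int_Ih_0/\gamma$. By the Cauchy–Schwarz inequality this integral is minimized by $\gamma\propto h_0^{1/2}$, which proves (a).

In case (b) the term $P_n(\beta,S)$ is negligible. With $r=m\gamma/(nq_0)$ and $y=r/(w^2h_0)$, a change of variables gives

$$D_n[\gamma]=\min_w\Big[Qw^{2\alpha}+\frac1{\pi nw^3}\int_I\frac{\Lambda(y)}{q_0}\Big],\qquad \int_Iq_0h_0y=\frac m{nw^2}. \tag{16}$$

The function $\Lambda$ is strictly convex, and $-\Lambda'$ decreases to zero. For fixed $w$, rule (7) minimizes the Lagrangian pointwise, and a unique $\nu$ meets the constraint.

Every density is at most $2/|I|$ on half of $I$. So the second term in brackets is at least $C^{-1}\min(1/(mw),1/(nw^3))$. The minimized bracket is continuous in $w$ and tends to infinity at both ends, so a minimizing $w$ exists.

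For $m\le m_2$, the same lower bound and $D_n\le E_n$ give $w\asymp n^{-1/(2\alpha+3)}$. Then (16) yields $\int_Iq_0h_0y\le Cm/m_2$. The threshold in (7) exceeds $\min_Iq_0^2h_0$, because $y\not\equiv0$. If it stayed away from this minimum, the integral would stay away from zero. Hence it tends to $\min_Iq_0^2h_0$ as $t_0\to0$. □
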